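# Approximating Frequent $k$-mers from Few Symbols: Adaptive Sampling and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-mers with frequency at least $\theta$ in a sequencing dataset can be approximated, with accuracy $\varepsilon$ and confidence $1-\delta$, from a random sample. The bound of Pellegrina, Pizzi, and Vandin for SAKEIMA asks for $O(\theta\varepsilon^{-2}\log\frac1{\theta\delta})$ positions, and $k$ symbols are read at each of them. Sampling entire reads shares this cost among overlapping $k$-mers, but may miss $k$-mers that repeat within a read.

In this work we present SIPS, an algorithm that uses random access to the symbols and chooses adaptively which ones to read. On every dataset, with probability at least $1-\delta$, it reports all $k$-mers of frequency at least $\theta$ and none of frequency below $\theta-\varepsilon$. When the average read length is at least $2k$, it reads in expectation
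$$O\Big(\frac{\theta}{\varepsilon^2}\,\rho\,\Big(\ln\frac1\delta+\ln\min\Big\{\frac1\theta,\sigma^{k/\rho}\Big\}\Big)\Big)$$
symbols. Here $\sigma$ is the alphabet size, and $\rho\in[1,k]$ measures the repetitions inside the $k$-mers of the dataset and need not be known. The expectation of $\rho$ is $O(1)$ for reads from a random genome, so for such data the factor $k$ disappears. We prove a matching lower bound against all adaptive algorithms, for $\sigma\ge4$, $\theta\le(16k)^{-2}$, $\delta\le1/10$, sufficiently many reads, and every bound on $\rho$ between an absolute constant and $k$.

## 1 Introduction

Counts of $k$-mers, the substrings of length $k$, are the input to many methods for sequencing data, from assembly [18] to the classification of reads [20] and the comparison of metagenomes [1]. Exact counters [12,16] and streaming estimators examine the whole dataset. When only the *frequent* $k$-mers are needed, a small part of the data may be enough.

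Pellegrina, Pizzi, and Vandin [17] made this idea rigorous with SAKEIMA, which samples bags of independent positions and is analyzed through the VC dimension. Their main result guarantees that all $k$-mers above a threshold $\theta'$, somewhat larger than the requested $\theta$, are reported. For independent positions, general results on relative deviations [15] and on estimation in the $\ell_\infty$ norm [4,13] also apply. All these analyses count positions, and each position costs $k$ symbols. SPRISS [19] samples reads instead, and so obtains about one $k$-mer per symbol. The price is a weaker guarantee: if every read contains $w$ $k$-mers, a $k$-mer is guaranteed to be reported only above a threshold that is at least $w\theta$.

Algorithms that inspect few symbols of a string have been studied in property testing, for periodicity [5,14], for pattern matching [3], and for deciding whether one pattern covers much of a string [2]. These methods address approximate versions of their questions, and do not estimate the numbers of exact occurrences of all $k$-mers. This leaves two questions: (i) whether the guarantees of independent positions can be obtained without paying $k$ symbols for each position, and (ii) how many symbols are necessary.

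**Our Contribution.** We answer both questions in terms of a *repeat index* $\rho\in[1,k]$ of the dataset.

First, we present SIPS (Sampling by Incremental Period Screening). The count it obtains for each $k$-mer has exactly a binomial distribution, as if the occurrences were sampled independently, although it abandons a sampled location as soon as a few symbols show that it is not needed.

Second, we bound the number of symbols that SIPS reads (Proposition 6). For reads of average length at least $2k$, the factor $k$ in the cost of SAKEIMA becomes $\rho$, and the term $\sigma^k$ in its logarithm becomes $\sigma^{k/\rho}$. The expectation of $\rho$ is bounded independently of $k$ for any source whose conditional symbol probabilities are bounded away from one. The table gives the orders of magnitude for reads of a common length $k+w-1\ge2k$ and $\sigma^k\ge1/\theta$.

| Method | Symbols in the sample | Reporting guaranteed from frequency |
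|---|---|---|
| SAKEIMA [17] | $\frac{\theta}{\varepsilon^2}\,k\ln\frac1{\theta\delta}$ | $\theta'>\theta$ |
| SPRISS [19] | $\frac{\theta}{\varepsilon^2}\ln\frac1{\theta\delta}$ | $\tilde\theta\ge w\theta$ |
| SIPS, any dataset | $\frac{\theta}{\varepsilon^2}\min\{\rho\ln\frac1{\theta\delta},\ k\ln\frac\sigma\delta\}$ | $\theta$ |
| SIPS, random genome | $\frac{\theta}{\varepsilon^2}\ln\frac1{\theta\delta}$ | $\theta$ |

Third, we show that the bound is optimal up to a constant factor among all adaptive algorithms, for every read length (Proposition 8). This requires $\sigma\ge4$, $\theta\le(16k)^{-2}$, $\delta\le1/10$, sufficiently many reads, and a bound on $\rho$ that exceeds an absolute constant.

Fourth, we show that the factor $k$ cannot be removed by a better analysis of the sampling of whole $k$-mers or whole reads, even with a data-dependent stopping rule (Section 4.3).

Our results are theoretical and assume random access to the data. We have not optimized the constants, and we claim no speed-up for a particular value of $k$.

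## 2 Preliminaries

We mostly follow the notation of [17]. A dataset $\mathcal D$ consists of reads $r_0,\dots,r_{n-1}$ over an alphabet $\Sigma$ of size $\sigma\ge2$, and $r_i$ has length $n_i\ge k$. Strings are indexed from $0$, and $X[i..j)$ denotes $X[i]\cdots X[j-1]$. The *positions* of $r_i$ are $0,\dots,n_i-k$. There are $t=\sum_i(n_i-k+1)$ positions in total, and $w=t/n$ per read on average. A $k$-mer $A$ that starts at $o(A)$ positions has frequency $f(A)=o(A)/t$.

Throughout, $k\ge4$, $0<\varepsilon<\theta\le1$, and $0<\delta\le1/2$. An algorithm knows these parameters and the read lengths. It accesses $\mathcal D$ by *probes*, each of which returns one symbol $r_i[j]$ of its choice. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.1 Frequent $k$-mers and Their Estimates

**Definition 1.** A set of $k$-mers is *separating* for $\mathcal D$ if it contains every $A$ with $f(A)\ge\theta$ and no $A$ with $f(A)<\theta-\varepsilon$. Estimates $\hat f$ are *accurate* if
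$$|\hat f(A)-f(A)|\le\frac\varepsilon2\sqrt{\max\{1,f(A)/\theta\}}\qquad\text{for all }A\in\Sigma^k. \tag{1}$$

If $\hat f$ is accurate, then $\{A:\hat f(A)\ge\theta-\varepsilon/2\}$ is separating. Indeed, the error is at most $\varepsilon/2$ when $f(A)\le\theta$, and $x-\frac\varepsilon2\sqrt{x/\theta}$ is increasing for $x\ge\theta$. Like the main results of [17,19], condition (1) allows errors larger than $\varepsilon/2$ for $k$-mers above the threshold. Our algorithm produces accurate estimates, while our lower bounds hold already for separating sets.

### 2.2 Known Sampling-Based Algorithms and Bounds

The main result of [17], apart from its confidence intervals, is the following.

**Proposition 1 ([17]).** *Let $\ell\le1/\theta$, and draw*
$$m\ge\frac{2}{(\ell\varepsilon)^2}\Big(\lfloor\log_2\min(2\ell,\sigma^k)\rfloor+\ln\frac1\delta\Big)$$
*bags of $\ell$ independent uniform positions. From their $k$-mers one can compute a set that, with probability at least $1-\delta$, contains every $A$ with $f(A)\ge\theta'=1-(1-\ell\theta)^{1/\ell}$ and no $A$ with $f(A)<\theta-\varepsilon$.*

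To compare bounds we define, for $1\le x\le k$,
$$\Psi(x)=\frac{\theta}{\varepsilon^2}\,x\Big(\ln\frac1\delta+\ln\min\Big\{\frac1\theta,\sigma^{k/x}\Big\}\Big)
=\frac{\theta}{\varepsilon^2}\Big(x\ln\frac1\delta+\min\Big\{x\ln\frac1\theta,\ k\ln\sigma\Big\}\Big).$$
The function $\Psi$ is nondecreasing and concave, and $\Psi(x)\le x\Psi(1)$.

With the recommended choice $\ell=\Theta(1/\theta)$, Proposition 1 uses $\Theta(\Psi(1))$ positions. In a large dataset the sampled $k$-mers seldom overlap, so they contain $\Theta(k\Psi(1))$ symbols. For reads of equal length, SPRISS uses bags of $\ell=\Theta(1/(w\theta))$ reads, and $\Theta(\Psi(1)/w)$ reads in total. In its guarantee [19, Proposition 6 of the arXiv version], $\theta'$ is replaced by $\tilde\theta=1-(1-\ell w\theta)^{1/\ell}\ge w\theta$.

## 3 Adaptive Algorithms and Bounds for $k$-mer Approximations

A $k$-mer whose smallest period is at least $b$ occurs at most once in $b$ consecutive positions. For that $k$-mer, sampling blocks of $b$ positions is as good as sampling single positions, and needs $b$ times fewer locations. Short blocks are therefore needed only for $k$-mers with a short period, and a short block can be dropped once it is clear that it contains no such $k$-mer. We first define the quantity that governs how soon this becomes clear.

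### 3.1 Periods and the Repeat Index

An integer $1\le p\le|X|$ is a *period* of $X$ if $X[j]=X[j+p]$ for all $0\le j<|X|-p$. The smallest period is $\operatorname{per}(X)$. By the theorem of Fine and Wilf [7], if $p$ and $p'$ are periods of $X$ and $p+p'\le|X|$, then so is $\gcd(p,p')$. We need three standard facts.

**Proposition 2.** *Let $X$ be a nonempty substring of $A$.*

1. *$\operatorname{per}(X)\le\operatorname{per}(A)$.*
2. *If $|X|\ge2\operatorname{per}(A)$, then $\operatorname{per}(X)=\operatorname{per}(A)$.*
3. *Two occurrences of $A$ in a string start at least $\operatorname{per}(A)$ apart.*

*Proof.* Part 1 is immediate. In part 2, let $p=\operatorname{per}(A)$ and $p'=\operatorname{per}(X)\le p$. Then $\gcd(p,p')$ is a period of $X$, so $p'$ divides $p$. Hence some $p$ consecutive symbols of $A$ form a power of a string of length $p'$, and $p'$ is a period of $A$. For part 3, the distance between two overlapping occurrences is a period of $A$. ∎

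**Definition 2.** A nonempty string $X$ is *repetitive* if some string of length at least $\sqrt{|X|}$ occurs in $X$ at two different, possibly overlapping, locations. The *repeat indices* of a string $A$ and of a dataset $\mathcal D$ are
$$\rho(A)=1+\sum_{X\text{ repetitive prefix of }A}\frac1{\operatorname{per}(X)},\qquad \rho(\mathcal D)=\sum_{A\in\Sigma^k}f(A)\rho(A).$$

A string of length one is not repetitive, so $1\le\rho(\mathcal D)\le k$. The index concerns only repetitions *inside* a $k$-mer: duplicating all the reads does not change it. If every prefix $X$ of a $k$-mer $A$ has $|X|\le E\cdot\operatorname{per}(X)$, then $\rho(A)\le1+E\ln k$. For strings with some randomness the dependence on the length vanishes.

**Proposition 3.** *Let $0<\eta<1$. Let $Z$ be a random string of fixed length in which each symbol, given all the preceding ones, takes any given value with probability at most $1-\eta$. Then $\mathbb E[\rho(Z)]=O(\eta^{-1}\ln(2/\eta))$.*

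*Proof.* The substrings of length $q$ at two different fixed locations are equal with probability at most $(1-\eta)^q$, because each symbol of the later one must equal a specified earlier symbol. Let $X_i=Z[0..i)$. It follows that $p$ is a period of $X_i$ with probability at most $(1-\eta)^{i-p}$, and that $X_i$ is repetitive with probability at most $i^2e^{-\eta\sqrt i}$.

Let $i_0=\lceil\eta^{-4}\rceil$. The prefixes with $i\le i_0$ contribute in expectation at most
$$\sum_{i\le i_0}\sum_{p\le i}\frac{(1-\eta)^{i-p}}p\le\frac{1+\ln i_0}\eta .$$
For $i>i_0$ we have $\eta\sqrt i\ge i^{1/4}$, so the other prefixes contribute at most $\sum_{i\ge1} i^2e^{-i^{1/4}}=O(1)$. ∎

The hypothesis passes to substrings at fixed locations. By linearity, the same bound therefore holds for $\mathbb E[\rho(\mathcal D)]$ if each read satisfies the hypothesis, whatever the dependence among reads. An example is a set of reads taken from one such genome at locations chosen independently of its content. Allowing a fraction $\mu$ of the positions to hold arbitrary $k$-mers adds at most $\mu k$.

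### 3.2 Screening Blocks of Positions

Let $B$ be the power of two with $4B\le k<8B$. From now on $b$ ranges over $1,2,4,\dots,B$.

**Definition 3.** The *level* $b(A)$ of a $k$-mer $A$ is the largest power of two not exceeding $\min\{\operatorname{per}(A),B\}$. A *$b$-block* is a nonempty set of at most $b$ consecutive positions of a read.

For $b<B$, a $k$-mer $A$ has level $b$ exactly when $b\le\operatorname{per}(A)<2b$, and there are at most $\sum_{p<2b}\sigma^p<\sigma^{2b}$ such $k$-mers. Since $k<8B$, every level $b$, including $B$, contains at most $\sigma^{8b}$ $k$-mers.

Let $I$ be a $b$-block and let $Z$ be the $k$-mer at its last position. The *core* of $I$ is $Z[0..k-b)$. It is a substring of every $k$-mer that starts in $I$. The *window* of $I$ consists of the at most $k+b-1$ symbols covered by these $k$-mers. The following procedure finds the $k$-mers of level $b$ that start in $I$.

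> **Screen$(I,b)$.** If $b=B$, go directly to Step 3.
>
> 1. Let $q=\lceil\sqrt{8b}\rceil$ and $s=\lceil b^{3/4}\rceil$. Probe $U=Z[0..s+q-1)$ and $V_j=Z[js..js+q)$ for $j=1,\dots,\lceil2b/s\rceil$. If no $V_j$ occurs in $U$, return nothing.
> 2. Probe the core from left to right. As soon as the current prefix $X$ has $|X|\ge4b$ and $\operatorname{per}(X)\notin[b,2b)$, return nothing.
> 3. Probe the rest of the window, and return the $k$-mers of level $b$ that start in $I$.

Step 1 tests all candidate periods with $o(b)$ probes, by writing each of them as a multiple of $s$ minus a remainder. This way of covering many shifts is a known device in sublinear string algorithms; see, e.g., [3,5].

For $b<B$, let $\chi_b(Z)$ be $1$ if $Z$ passes Step 1 and $0$ otherwise. Let $h_b(Z)$ be the number of prefixes $X$ of $Z$ with $|X|\ge4b$ and $b\le\operatorname{per}(X)<2b$. Define
$$c_b(Z)=b^{3/4}+b\,\chi_b(Z)+h_b(Z)\quad(b<B),\qquad c_B(Z)=k.$$

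**Proposition 4.** *Screen$(I,b)$ returns exactly the $k$-mers of level $b$ that start in $I$, and makes $O(c_b(Z))$ probes.*

*Proof.* The case $b=B$ is clear. Let $b<B$, so that $k\ge8b$. We have $s\le b$, $q\le3b$, and $js<2b+s\le3b$. Hence Step 1 stays inside $Z[0..6b)$, which is part of the core.

Suppose that a $k$-mer of level $b$, with smallest period $p\in[b,2b)$, starts in $I$. Then $p$ is a period of the core. For $j=\lceil p/s\rceil$ we have $0\le js-p<s$ and $V_j=Z[js-p..js-p+q)$, so $V_j$ occurs in $U$. By Proposition 2(2), every prefix of the core of length at least $4b$ has smallest period $p$. The procedure therefore reaches Step 3, which proves correctness.

Step 1 makes $s+q-1+q\lceil2b/s\rceil=O(b^{3/4})$ probes. The other steps run only if $\chi_b(Z)=1$. If Step 2 rejects the block at length $i$, then $h_b(Z)\ge i-4b$. If it does not reject, then $h_b(Z)\ge k-5b+1$, and Steps 2 and 3 together make at most $k+b-1$ probes. In both cases these two steps make at most $6b+h_b(Z)$ probes. ∎

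The next result relates the costs at all levels to the repeat index. The weight $1/b$ reflects the fact that only one position in $b$ ends a block.

**Proposition 5.** *For every $k$-mer $Z$,*
$$\sum_b\frac{c_b(Z)}b\le15\rho(Z)\qquad\text{and}\qquad\sum_bc_b(Z)\le3k.$$

*Proof.* Suppose $\chi_b(Z)=1$. Then some $V_j$ occurs in $Z[0..6b)$ both at a location smaller than $s$ and at $js\ge s$. As $q\ge\sqrt{8b}$, the $2b$ prefixes with length in $(6b,8b]$ are repetitive. Together they contribute at least $2b/(8b)=1/4$ to $\rho(Z)$. These ranges of lengths are disjoint for different $b$, so
$$\sum_{b<B}\chi_b(Z)\le4(\rho(Z)-1).$$

Now let $X$ be a prefix counted by $h_b(Z)$. Its own prefix of length $|X|-\operatorname{per}(X)>|X|/2\ge\sqrt{|X|}$ occurs twice in $X$, so $X$ is repetitive. Moreover $1/b<2/\operatorname{per}(X)$, and $X$ is counted for only one $b$. Thus
$$\sum_{b<B}\frac{h_b(Z)}b\le2(\rho(Z)-1),\qquad\sum_{b<B}h_b(Z)\le k.$$

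Since $\sum_bb^{-1/4}<7$ and $k/B<8$, the first sum in the statement is at most $15+6(\rho(Z)-1)\le15\rho(Z)$. The second is at most $2B+k+k\le3k$. ∎

### 3.3 SIPS: An Adaptive Algorithm to Approximate Frequent $k$-mers

SIPS samples blocks separately for each level. Low levels contain few distinct $k$-mers, and are sampled at a lower rate.

> **Algorithm 1: SIPS**
>
> **Input:** probe access to $\mathcal D$, the read lengths, and $k,\theta,\varepsilon,\delta$.
> **Output:** estimates $\hat f$ and a set $\mathcal O$ of $k$-mers.
>
> 1. Let $T$ be an empty table of counts; absent $k$-mers have count $0$.
> 2. For $b=1,2,4,\dots,B$:
>    - Set $m_b=\frac{10\theta}{\varepsilon^2}\ln\big(\frac6\delta\min\{\frac1\theta,\sigma^{9b}\}\big)$ and $\lambda_b=\min\{1,m_b/t\}$.
>    - Draw $u$ uniformly from $\{0,\dots,b-1\}$. Split the positions of each read into $b$-blocks by cutting after every position congruent to $u$ modulo $b$.
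>    - Select each block independently with probability $\lambda_b$.
>    - For each selected block $I$ and each $A$ returned by Screen$(I,b)$, increase $T[A]$ by one.
> 3. Return $\hat f(A)=T[A]/(\lambda_{b(A)}t)$ and $\mathcal O=\{A:\hat f(A)\ge\theta-\varepsilon/2\}$.

The following is our main result.

**Proposition 6.** *For every dataset $\mathcal D$:*

1. *for every $k$-mer $A$, the count $T[A]$ is binomial with parameters $o(A)$ and $\lambda_{b(A)}$, so $\hat f(A)$ is unbiased;*
2. *with probability at least $1-\delta$, the estimates $\hat f$ are accurate and $\mathcal O$ is separating;*
3. *the expected number of updates of $T$ is $O(\Psi(1))$;*
4. *the expected number of probes is*
$$O\Big(\Psi(\rho(\mathcal D))+\frac kw\,\Psi(1)\Big). \tag{2}$$

*Proof.* *Part 1.* Let $b=b(A)$ and condition on the offset $u$ of level $b$. By Proposition 2(3), the $o(A)$ occurrences of $A$ lie in distinct $b$-blocks. By Proposition 4, each is counted exactly when its block is selected, and $A$ is counted at no other level. The resulting binomial law does not depend on $u$.

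*Part 2.* We use a Chernoff-type bound that is proportional to $f(A)$, so that it can be summed over the rare $k$-mers. Fix $A$ and write $f=f(A)$, $b=b(A)$, and $m=m_b$. If $\lambda_b=1$, the estimate is exact. Otherwise $\hat f(A)=T[A]/m$, and $Y=T[A]-mf$ has mean zero. For $|\tau|\le1/2$, part 1 gives
$$\mathbb E[e^{\tau Y}]\le\exp\big(mf(e^\tau-1-\tau)\big)\le\exp(0.6\,mf\tau^2).$$
Set
$$F=\max\{f,\theta\},\qquad d=\frac\varepsilon2\sqrt{F/\theta},\qquad\tau=\frac dF\le\frac12,\qquad y=\tau md=mF\tau^2=\frac{m\varepsilon^2}{4\theta}.$$
Since $f/F\le1$, convexity of the exponential gives
$$\mathbb E[\cosh(\tau Y)-1]\le e^{0.6yf/F}-1\le\frac fF\,e^{0.6y}.$$
We have $y\ge2.5\ln6>2$, and hence $\cosh y-1\ge e^y/3$. Markov's inequality yields
$$\Pr\big[|\hat f(A)-f|>d\big]\le\frac{\mathbb E[\cosh(\tau Y)-1]}{\cosh y-1}\le\frac{3f}F\,e^{-0.4y}
=\frac\delta2\cdot\frac fF\max\{\theta,\sigma^{-9b}\}\le\frac\delta2\big(f+\sigma^{-9b}\big).$$
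The frequencies sum to one, and level $b$ has at most $\sigma^{8b}$ $k$-mers. So (1) fails with probability at most $\frac\delta2(1+\sum_b\sigma^{-b})\le\delta$. No independence between different $k$-mers is needed.

*Part 3.* The expectation is $\sum_A\lambda_{b(A)}o(A)\le m_B$, and $m_B=O(\Psi(1))$ because $B\le k/4$ and $\delta\le1/2$.

*Part 4.* The last position of a read always ends a block. Any other position ends a block of level $b$ with probability $1/b$. Let $Z_i$ be the last $k$-mer of $r_i$. By Proposition 4 and $\lambda_b\le m_b/t$, the expected number of probes is at most a constant times
$$\sum_{Z\in\Sigma^k}f(Z)\sum_b m_b\frac{c_b(Z)}b+\frac{m_B}t\sum_{i=0}^{n-1}\sum_bc_b(Z_i). \tag{3}$$
By Proposition 5, the second term is at most $3km_Bn/t=O(\frac kw\Psi(1))$. For the first term, note that
$$m_b=O\Big(\frac\theta{\varepsilon^2}\Big(\ln\frac1\delta+\min\Big\{\ln\frac1\theta,\ b\ln\sigma\Big\}\Big)\Big).$$
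The two inequalities of Proposition 5 then give
$$\sum_bm_b\frac{c_b(Z)}b=O\Big(\frac\theta{\varepsilon^2}\Big(\rho(Z)\ln\frac1\delta+\min\Big\{\rho(Z)\ln\frac1\theta,\ k\ln\sigma\Big\}\Big)\Big)=O(\Psi(\rho(Z))).$$
As $\Psi$ is concave, the first term of (3) is $O(\Psi(\rho(\mathcal D)))$. ∎

The bound (2) is always $O(k\Psi(1))$, the cost of Proposition 1. If the average read length is at least $2k$, then $w>k$ and (2) is $O(\Psi(\rho(\mathcal D)))$. In this case:

- for the sources of Proposition 3 with fixed $\eta$, SIPS makes $O(\theta\varepsilon^{-2}\ln\frac1{\theta\delta})$ probes in expectation, for every $k$;
- on every dataset, however repetitive, it makes $O(k\theta\varepsilon^{-2}\ln\frac\sigma\delta)$ probes in expectation, with no factor $\ln\frac1\theta$.

## 4 Lower Bounds

In Section 4.1 we build reads with a controlled repeat index. In Section 4.2 we use them to show that both terms of (2) are necessary. In Section 4.3 we consider algorithms that sample whole $k$-mers or whole reads.

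We write $\mathrm{KL}$ for the Kullback–Leibler divergence, and $\mathrm{kl}(\mu,\nu)$ for the divergence between Bernoulli laws with means $\mu$ and $\nu$. We use the chain rule, the data-processing inequality, and the standard bounds
$$\mu\ln\frac1\nu-\ln2\le\mathrm{kl}(\mu,\nu)\le\frac{(\mu-\nu)^2}{\nu(1-\nu)}. \tag{4}$$
We may assume that an algorithm never repeats a probe, so that it makes finitely many.

### 4.1 Hard Datasets

Let $\sigma\ge4$. Fix two symbols $\diamond,\star\in\Sigma$, and let $\Gamma$ contain the others. Fix integers $w\ge1$ and $4\le p\le k$. For $v\in\Gamma^{p-1}$, the *template* $W_v$ is the prefix of length $k+w-1$ of $\diamond v\diamond v\diamond v\cdots$. For $0\le z<k$, its *damaged copy* $W_{v,z}$ is obtained by writing $\star$ at all indices congruent to $z$ modulo $k$. Every $k$-mer of a damaged copy contains exactly one $\star$.

**Proposition 7.** *There is an absolute constant $R_0\ge4$ such that, for at least $\sigma^{p/4}$ strings $v$, the following holds. In $W_v$, and in each $W_{v,z}$, the average of $\rho$ over the $w$ $k$-mers is at most $R_0k/p$.*

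*Proof.* If some symbol occurs exactly once in $X$, then $\operatorname{per}(X)>|X|/2$, since a shorter period would repeat that symbol on one side.

Let $Y'$ be obtained from a string $Y$ by overwriting one symbol with a symbol absent from $Y$. We claim that
$$\rho(Y')\le2\rho(Y). \tag{5}$$
Only prefixes containing the new symbol change. Let $X'$ be such a prefix, and let $X$ be the corresponding prefix of $Y$. A string that occurs twice in $X'$ cannot contain the new symbol, so $X$ is repetitive whenever $X'$ is. Also $1/\operatorname{per}(X')<2/|X|\le2/\operatorname{per}(X)$. This proves (5).

Draw $v$ uniformly, and let $Z$ be the $k$-mer at a fixed position of $W_v$. The prefix $Z[0..p)$ is distributed as a uniform string over $\Gamma$ with one fixed symbol overwritten by $\diamond$. By (5) and Proposition 3 with $\eta=1/2$, we have $\mathbb E[\rho(Z[0..p))]\le C$ for an absolute constant $C$. Each longer prefix has smallest period above $p/2$, by Proposition 2(1). Hence $\mathbb E[\rho(Z)]\le C+2k/p\le(C+2)k/p$.

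By Markov's inequality, the average of $\rho$ in $W_v$ is at most $2(C+2)k/p$ for at least half of the strings $v$. By (5), damage at most doubles this average, so we can take $R_0=4(C+2)$. Finally, $|\Gamma|\ge\sqrt\sigma\ge2$ and $p\ge4$ give $|\Gamma|^{p-1}/2\ge\sigma^{(p-2)/2}\ge\sigma^{p/4}$. ∎

### 4.2 Optimality of SIPS

The next bound holds even when a bound on the repeat index is promised to the algorithm. Its proof uses the change-of-measure method of bandit lower bounds [10]. As in computation with noisy queries [6], a logarithmic factor arises because many bits must all be recovered.

**Proposition 8.** *Let $\sigma\ge4$, $\theta\le(16k)^{-2}$, $\delta\le1/10$, and $R_0\le R\le k$, and let $w\ge1$ be an integer. Let $n$ be sufficiently large in terms of all the other parameters. Suppose that an algorithm returns a separating set with probability at least $1-\delta$ on every dataset of $n$ reads of length $k+w-1$ with $\rho(\mathcal D)\le R$. Then on one of these datasets its expected number of probes is*
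$$\Omega\Big(\Psi(R)+\frac kw\,\Psi(1)\Big).$$

*Proof.* Fix an integer $p$ with $R_0k/R\le p\le k$, to be chosen at the end. In particular $p\ge4$. Let
$$M=\big\lceil\min\{\sigma^{p/4},\theta^{-1/2}\}\big\rceil\ge4,\qquad g=\frac w{\lceil w/p\rceil}\le\min\{p,w\}.$$
Take $M$ of the templates given by Proposition 7, and rename them $W_0,\dots,W_{M-1}$. Let $A_a=W_a[0..k)$. These $k$-mers are distinct and start with $\diamond$. Thus $A_a$ occurs exactly $\lceil w/p\rceil$ times in $W_a$, and occurs in no other template and in no damaged copy.

*Encoding $M$ bits.* Define
$$\alpha_0=Mg\max\{\theta-2\varepsilon,0\},\qquad\alpha_1=Mg(\theta+\varepsilon),\qquad\Delta=\alpha_1-\alpha_0\le3Mg\varepsilon.$$
Since $M\le2\theta^{-1/2}$ and $g\le k$, we have $\alpha_1\le4k\sqrt\theta\le1/4$.

Assign read $i$ to class $i\bmod M$. Given $x\in\{0,1\}^M$, generate the reads independently. A read of class $a$ equals $W_a$ with probability $\alpha_{x_a}$. Otherwise it is a damaged copy of $W_a$ with uniform $z$. Every dataset so obtained has $\rho(\mathcal D)\le R_0k/p\le R$.

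As $n\to\infty$, the frequency $f(A_a)$ converges in probability to $\alpha_{x_a}/(Mg)$. This limit is above $\theta$ if $x_a=1$, and below $\theta-\varepsilon$ if $x_a=0$. Let $\hat x_a$ indicate whether the algorithm reports $A_a$. For large $n$,
$$\Pr\nolimits_x[\hat x=x]\ge1-2\delta\qquad\text{for all }x. \tag{6}$$

*The information in one probe.* Given the templates, probing index $j$ of a read amounts to asking whether the read is damaged with $z\equiv j\pmod k$. Let $J=\lceil k/2\rceil$. The *transcript* records the random bits of the algorithm, its probes, and their answers. In addition, once $J$ distinct residues of a read have received negative answers, we disclose that whole read in the transcript. Let $P_x$ be the law of the transcript.

Fix $x$ and $a$ with $x_a=0$, and let $x^a$ be $x$ with bit $a$ set to one. Under either law, the reads remain independent given any initial part of the transcript. Steps that concern other classes, and answers already determined by the transcript, contribute nothing to $\mathrm{KL}(P_x\|P_{x^a})$. Two kinds of steps in class $a$ remain.

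The first is a probe of a new residue after $j<J$ negative answers on the same read, with no positive one. Then $j<k/2$. If the prior probability of an undamaged read is $\alpha$, the answer is positive with probability
$$\pi(\alpha)=\frac{(1-\alpha)/k}{1-(1-\alpha)j/k}=\Big(\frac k{1-\alpha}-j\Big)^{-1}\le\frac2k\le\frac12.$$
Therefore
$$|\pi(\alpha_0)-\pi(\alpha_1)|=\pi(\alpha_0)\pi(\alpha_1)\frac{k\Delta}{(1-\alpha_0)(1-\alpha_1)}\le4\pi(\alpha_1)\Delta.$$
By (4), the step contributes at most $32\pi(\alpha_1)\Delta^2\le64\Delta^2/k$.

The second is a disclosure. Let $\kappa=1-J/k\in[1/3,1/2]$. The disclosed read is undamaged with probability
$$\beta(\alpha)=\frac\alpha{\alpha+(1-\alpha)\kappa}.$$
Given that it is damaged, $z$ is uniform on the remaining residues under both laws. For $\alpha\le1/4$ we have $\alpha\le\beta(\alpha)\le1/2$ and $0\le\beta'(\alpha)\le1/\kappa\le3$. By (4), a disclosure contributes at most $18\Delta^2/\alpha_1$.

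Let $N_a$ be the number of probes in class $a$. That class has at most $2N_a/k$ disclosures. By the chain rule and $\alpha_1\le1/4$,
$$\mathrm{KL}(P_x\|P_{x^a})\le\frac{52\Delta^2}{k\alpha_1}\,\mathbb E_x[N_a]\le\frac{468\,Mg\varepsilon^2}{k\theta}\,\mathbb E_x[N_a]. \tag{7}$$

*The information needed.* Let $\nu_{x,a}=\Pr_{x^a}[\hat x=x]$. Data processing applied to the event $\{\hat x=x\}$, together with (4) and (6), gives
$$\mathrm{KL}(P_x\|P_{x^a})\ge0.8\ln\frac1{\nu_{x,a}}-\ln2.$$
There are $M2^{M-1}$ pairs $(x,a)$ with $x_a=0$. For a fixed $y$, the pairs with $x^a=y$ correspond to disjoint events on which $\hat x\ne y$. Their values $\nu_{x,a}$ therefore sum to at most $2\delta$. Hence the average of $\nu_{x,a}$ over all pairs is at most $4\delta/M$. By Jensen's inequality and $M/\delta\ge40$, the average divergence is at least
$$0.8\ln\frac M{4\delta}-\ln2\ge\frac14\ln\frac M\delta.$$

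Let $N=\sum_aN_a$. Summing (7) over all pairs, we obtain
$$M2^{M-1}\cdot\frac14\ln\frac M\delta\le\frac{468\,Mg\varepsilon^2}{k\theta}\sum_x\mathbb E_x[N].$$
So for some $x$, and hence for some fixed dataset, the expected number of probes is
$$\Omega\Big(\frac kg\cdot\frac\theta{\varepsilon^2}\ln\frac M\delta\Big). \tag{8}$$

*The choice of $p$.* For $p=\lceil R_0k/R\rceil$ we have $k/g\ge R/(2R_0)$ and $\ln M\ge\frac12\ln\min\{1/\theta,\sigma^{k/R}\}$, so (8) is $\Omega(\Psi(R))$. For $p=k$ we have $k/g\ge k/w$ and $\ln M\ge\frac14\ln\min\{1/\theta,\sigma^k\}$, so (8) is $\Omega(\frac kw\Psi(1))$. The larger of the two bounds proves the claim. ∎

### 4.3 Application to the Sampling of Whole $k$-mers and Reads

If an algorithm chooses its probes independently of the symbols, its expected cost is the same on all datasets with the same read lengths. This covers every scheme that draws a prescribed number of positions, windows, or reads. Under the hypotheses of Proposition 8 with $R=k$, such an algorithm needs $\Omega(k\theta\varepsilon^{-2}\ln\frac1\delta)$ probes on *every* dataset, including those with $\rho(\mathcal D)=O(1)$.

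A data-dependent stopping rule does not remove the factor $k$ either.

**Proposition 9.** *Let $\theta\le1/4$, $\delta\le1/10$, and $n\ge4\theta^{-1}\ln\frac1\delta$. Let $\mathcal D$ have $n$ reads of equal length, with $f(\mathtt a^k)<\theta-\varepsilon$ for some $\mathtt a\in\Sigma$. An algorithm that returns a separating set with probability at least $1-\delta$ on all datasets probes, in expectation, at least $\frac1{16\theta}\ln\frac1\delta$ distinct reads of $\mathcal D$.*

*Proof.* Form $\mathcal D'$ by replacing each read, independently with probability $2\theta$, by a run of $\mathtt a$ of the same length. By the Chernoff bound, fewer than $\theta n$ reads are replaced with probability at most $e^{-\theta n/4}\le\delta$. So the algorithm omits $\mathtt a^k$ with probability at most $2\delta$ on $\mathcal D'$, and with probability at least $1-\delta$ on $\mathcal D$.

Disclose each read in full at its first probe. Each disclosure contributes at most $\ln\frac1{1-2\theta}\le4\theta$ to the divergence of the transcript on $\mathcal D$ from the transcript on $\mathcal D'$. If $N'$ reads of $\mathcal D$ are probed, then (4) gives
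$$4\theta\,\mathbb E[N']\ge0.9\ln\frac1{2\delta}-\ln2\ge\frac14\ln\frac1\delta.\qquad∎$$

An algorithm that examines at least one full $k$-mer in every read it visits therefore makes $\Omega(k\theta^{-1}\ln\frac1\delta)$ probes on these datasets. For $\varepsilon=\Theta(\theta)$, fixed $\delta$, $w\ge k$, and $\rho(\mathcal D)=O(1)$, SIPS makes $O(\theta^{-1}\ln\frac1\theta)$ probes. In this regime it improves on every such algorithm by a factor $\Omega(k/\ln\frac1\theta)$. It is also within a factor $O(\ln\frac1\theta)$, on each of these datasets, of any algorithm that is correct on all inputs.

## 5 Conclusion

We showed that the sampling guarantees for frequent $k$-mers do not require reading $k$ symbols for each sampled occurrence. SIPS is correct on every dataset, and its expected number of probes is $O(\Psi(\rho)+\frac kw\Psi(1))$. For reads of average length at least $2k$ and bounded repeat index, this is a constant number of symbols for each position in the sample of SAKEIMA. Under the hypotheses of Proposition 8, the bound cannot be improved by more than a constant factor.

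Our matching lower bound does not cover alphabets of size two or three, or thresholds above $(16k)^{-2}$. The steps of Screen use only standard tools, such as failure functions [11] and suffix trees [8,9]. Whether the saving in probes gives a saving in running time on real sequencing data remains to be tested.
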